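# Last-Iterate Rates for Distributed Unbalanced Optimization Over Regular Nonidentical Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed projected subgradient algorithm with row-stochastic weights and exact subgradients on a fixed, strongly connected digraph with self-loops. The agents hold convex costs and nonidentical compact convex sets in $\mathbb R^m$. The sets are linearly regular, and the total cost has quadratic growth with modulus $\mu$ on their intersection. For strongly convex problems, Huang, Fan, and Cheng obtained an $O(1/T)$ rate for a weighted time average. We show that the averaging is unnecessary. With step size $Q/(\mu t)$ and any $Q\ge2$, the last iterate of every agent has error $O(\min\{m,\ln T\}/T)$, which is $O(1/T)$ in each fixed dimension. For $m\ge2$, this dependence on $m$ and $T$ is sharp for the algorithm on every such network. If the costs have Lipschitz gradients and one is $\mu$-strongly convex, the last-iterate error is $O(1/T)$ with no dimension factor. Two-agent examples attain the leading constant of that bound up to an absolute factor.**

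***Index Terms*—Distributed optimization, last iterate, nonidentical constraints, quadratic growth, row stochastic.**

## I. Introduction

In distributed constrained optimization, the agents of a network minimize a sum of private costs over an intersection of private sets. Row-stochastic weights are convenient on unbalanced digraphs, because an agent can choose them without knowing who receives its messages. Mai and Abed [1] introduced a distributed projected subgradient (DPSG) algorithm for this setting, with an $O(\ln T/\sqrt T)$ rate for convex costs. Huang, Fan, and Cheng [2, Theorem 3] obtained $O(1/T)$ under strong convexity. Rates of that order are also known for methods that use column-stochastic weights [3], [4].

The rates in [1], [2] concern time averages. The current state of an agent is harder to control, since subgradient steps need not decrease the cost. Even for one agent and a strongly convex cost, the dimension-free last-iterate rate of the standard schedule is $\Theta(\ln T/T)$ [5], [6]. No predetermined schedule improves this order at all times [7]. For undirected networks with a common constraint set, Wu et al. [8] prove an $O(\ln T/T)$ last-iterate rate, allowing stochastic subgradients. Extending [9], they remove the logarithm with step sizes that depend on the final time $T$.

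Finite dimension offers another way to remove the logarithm. Beretta et al. [10] showed that the centralized method for convex costs, with the best constant step size, has last-iterate error $\Theta(\sqrt{\min\{m,\ln T\}/T})$. They also report an extension of the fixed-dimension upper bound to decreasing steps, due to Dewasurendra [11]. The argument of [10] uses earlier iterates as feasible comparison points. With nonidentical constraints, neither the local states nor their mean need be feasible. Table I summarizes the closest results.

**TABLE I. Closest Related Results**

| Work | Costs | Constraints | Weights | Output | Rate |
|---|---|---|---|---|---|
| [1] | convex | nonidentical | row stochastic | average | $O(\ln T/\sqrt T)$ |
| [2] | strongly convex | nonidentical | row stochastic | average | $O(1/T)$ |
| [8] | strongly convex | identical | doubly stochastic | last iterate | $O(\ln T/T)$; $O(1/T)$ if $T$ is known |
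| [10] | convex | one set | one agent | last iterate | $\Theta(\sqrt{\min\{m,\ln T\}/T})$ |
| Theorems 2, 4 | quadratic growth | nonidentical | row stochastic | last iterate | $\Theta(\min\{m,\ln T\}/T)$, $m\ge2$ |
| Theorem 3 | smooth, one strongly convex | nonidentical | row stochastic | last iterate | $O(1/T)$, uniformly in $m$ |

We leave the algorithm of [1], [2] unchanged and assume exact subgradients and compact, linearly regular sets. The contributions are as follows.

1) We strengthen [2, Theorem 3] from a time average to the last iterate of every agent, with error $O(\min\{m,\ln T\}/T)$. Strong convexity is relaxed to quadratic growth of the total cost. The step size depends on neither the network nor the horizon, and the network dependence of the bound is explicit.
2) For smooth costs, one of them strongly convex, we prove a dimension-free $O(1/T)$ last-iterate rate. The sets need not have smooth boundaries.
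3) We prove lower bounds for the algorithm. For $m\ge2$, the factor $\min\{m,\ln T\}$ is necessary on every network. For two agents, the dependence on the regularity constant and the spectral gap is also necessary.

Section II fixes the notation. Section III states the problem, the algorithm, and the basic estimates. Section IV proves the upper bounds, Section V gives the worst-case examples, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $\partial f$ for the subdifferential. For $x\in\mathbb R^m$, $\mathbf 1x$ is the tuple $(x,\dots,x)$. Time indices are integers. The letter $C$ denotes an absolute constant whose value may change between occurrences.

### B. Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$ use a row-stochastic matrix $W=[w_{ij}]$, where $w_{ij}>0$ exactly when $i$ receives from $j$.

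*Assumption 1:* The digraph is strongly connected, and $w_{ii}>0$ for all $i$.

Let $\sigma>0$ satisfy $\sigma^{\rm T}W=\sigma^{\rm T}$ and $\sum_i\sigma_i=1$, and let $\sigma_{\rm m}=\min_i\sigma_i$. For tuples of scalars or vectors, set $\langle Z,Z'\rangle_\sigma=\sum_i\sigma_i\langle z_i,z_i'\rangle$. Let $\lambda$ be the operator norm of $W-\mathbf 1\sigma^{\rm T}$ for $\|\cdot\|_\sigma$. The quantity
$$\|Z\|_\sigma^2-\|WZ\|_\sigma^2=\tfrac12\sum_{i,j,k}\sigma_iw_{ij}w_{ik}\|z_j-z_k\|^2$$
vanishes only when all $z_i$ agree. Hence $\lambda<1$.

## III. Problem Formulation and Algorithm

### A. Problem Formulation

The problem is
$$\min_{x\in\Omega}\ \psi(x):=\sum_{i\in\mathcal V}\psi_i(x),\qquad \Omega=\bigcap_{i\in\mathcal V}\Omega_i,\tag{1}$$
with optimal value $\psi^*$ and solution set $\Omega^*$. Let $\mathcal X$ be the convex hull of $\bigcup_i\Omega_i$.

*Assumption 2:* Each $\psi_i:\mathbb R^m\to\mathbb R$ is convex, each $\Omega_i$ is compact and convex, and $\Omega\neq\emptyset$.

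*Assumption 3 (linear regularity):* For some $R\ge1$, $\operatorname{dist}(x,\Omega)\le R\max_i\operatorname{dist}(x,\Omega_i)$ for all $x\in\mathcal X$.

*Assumption 4 (quadratic growth):* For some $\mu>0$, $\psi(x)-\psi^*\ge\frac\mu2\operatorname{dist}(x,\Omega^*)^2$ for all $x\in\Omega$.

*Remark 1:* Assumption 3 is the condition used in [2, Lemma 2]. Assumption 4 holds if one cost is $\mu$-strongly convex, as in [2]. It also allows several minimizers.

Let $D>0$ bound the diameter of $\mathcal X$, and let $L_i>0$ bound the norms of the subgradients of $\psi_i$ on the compact set $\mathcal X$. Define
$$G^2=\sum_i\frac{L_i^2}{\sigma_i},\qquad \tau=\frac{1+R^2/\sigma_{\rm m}}{1-\lambda^2}\ge2,\qquad K=\tau G^2 .$$
Since $\sum_iL_i\le G$, the function $\psi$ is $G$-Lipschitz on $\mathcal X$. We measure the error by
$$E(x)=\psi(x)-\psi^*+2G\operatorname{dist}(x,\Omega).$$
On $\mathcal X$, this function is convex and $3G$-Lipschitz. Moreover $\psi(x)-\psi^*\ge-G\operatorname{dist}(x,\Omega)$, so $E$ controls both optimality and feasibility:
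$$E(x)\ge\max\{|\psi(x)-\psi^*|,\ G\operatorname{dist}(x,\Omega)\}.$$

### B. Algorithm and Basic Estimates

Starting from $\zeta_i(1)\in\Omega_i$, the DPSG algorithm [1], [2] is
$$u_i(t)=\sum_jw_{ij}\zeta_j(t),\qquad \zeta_i(t+1)=P_{\Omega_i}\Big(u_i(t)-\alpha(t)\frac{g_i(t)}{y_{ii}(t)}\Big),\tag{2}$$
where $g_i(t)\in\partial\psi_i(u_i(t))$ is arbitrary. The vectors $y_i$ obey $y_i(t+1)=\sum_jw_{ij}y_j(t)$, and $y_i(0)$ is the $i$th unit vector. Thus $y_{ii}(t)=(W^t)_{ii}>0$.

*Lemma 1:* Under Assumption 1, for $v\in\mathbb R^N$ and $t\ge0$,
$$|(W^tv)_i-\sigma^{\rm T}v|\le\lambda^t\|v\|_\sigma/\sqrt{\sigma_i},\qquad |y_{ii}(t)-\sigma_i|\le\lambda^t.$$

*Proof:* We have $\|W^tv-\mathbf 1\sigma^{\rm T}v\|_\sigma\le\lambda^t\|v\|_\sigma$, which gives the first bound. For the second, let $v$ be the $i$th unit vector. $\square$

Throughout, $\alpha(t)>0$ is nonincreasing and $t\alpha(t)$ is nondecreasing. Let $t_0$ be the least positive integer such that
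$$e^{-t/(4\tau)}\le\tfrac{\sigma_{\rm m}}2\min\{1,G\alpha(t)/D\}\quad\text{for all }t\ge t_0.\tag{3}$$
Note that $t_0>2\tau$. Write $Z(t)=(\zeta_i(t))_i$ and $U(t)=WZ(t)$, and define
$$\begin{aligned}
&\bar\zeta(t)=\sum_i\sigma_i\zeta_i(t),&&\varpi(t)=P_\Omega(\bar\zeta(t)),&&h(t)=\psi(\varpi(t))-\psi^*,\\
&V_t(x)=\|Z(t)-\mathbf 1x\|_\sigma^2,&&d(t)=V_t(\varpi(t))^{1/2},&&\bar E(t)=\max_iE(\zeta_i(t)).
\end{aligned}$$
With $c(t)=\|Z(t)-\mathbf 1\bar\zeta(t)\|_\sigma$, we have
$$V_t(x)=\|\bar\zeta(t)-x\|^2+c(t)^2,\qquad d(t)^2=\min_{x\in\Omega}V_t(x).\tag{4}$$

*Lemma 2:* Let Assumptions 1–3 hold, and let $x\in\Omega$.

a) For $t\ge t_0$, $V_{t+1}(x)\le V_t(x)-2\alpha(t)\big(\psi(\varpi(t))-\psi(x)\big)+4K\alpha(t)^2$.

b) For $t\ge t_0$, $V_{t+1}(x)^{1/2}\le V_t(x)^{1/2}+2G\alpha(t)$.

c) For $t\ge2t_0$, $d(t)\le13\tau G\alpha(t)$.

d) For $t\ge4t_0$, $\max_i\|\zeta_i(t)-\varpi(t)\|\le136\tau G\alpha(t)$ and $\bar E(t)\le h(t)+408K\alpha(t)$.

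*Proof:* Put $\Phi(t)=(g_i(t)/y_{ii}(t))_i$ and $\theta_i(t)=\sigma_i/y_{ii}(t)$. Since $\lambda^2\le1-1/\tau$, Lemma 1 and (3) give, for $t\ge t_0$,
$$\|\Phi(t)\|_\sigma\le2G,\qquad|\theta_i(t)-1|\le2\lambda^t/\sigma_{\rm m}\le G\alpha(t)/D.\tag{5}$$
Because $\zeta_i(t)\in\Omega_i$, Assumption 3 gives $d(t)^2\le(1+R^2/\sigma_{\rm m})c(t)^2$. Mixing preserves $\bar\zeta(t)$, so
$$\|U(t)-\mathbf 1x\|_\sigma^2\le V_t(x)-(1-\lambda^2)c(t)^2\le V_t(x)-d(t)^2/\tau.\tag{6}$$
The projections are nonexpansive and fix $x$. Therefore
$$V_{t+1}(x)^{1/2}\le\|U(t)-\mathbf 1x-\alpha(t)\Phi(t)\|_\sigma,\tag{7}$$
and b) follows.

For a), omit the time argument. The Cauchy–Schwarz inequality and (6) give
$$\Big|\sum_i\psi_i(u_i)-\psi(\varpi)\Big|\le G\|U-\mathbf 1\varpi\|_\sigma\le Gd.\tag{8}$$
By convexity and (5),
$$\langle\Phi,U-\mathbf 1x\rangle_\sigma=\sum_i\theta_i\langle g_i,u_i-x\rangle\ge\psi(\varpi)-\psi(x)-Gd-G^2\alpha.$$
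Square (7) and use (6). The error terms total $2\alpha Gd-d^2/\tau+6G^2\alpha^2\le(\tau+6)G^2\alpha^2\le4K\alpha^2$.

For c), take $x=\varpi(t)$ in (6) and (7) to get
$$d(t+1)\le\big(1-\tfrac1{2\tau}\big)d(t)+2G\alpha(t).$$
Iterate from $s=\lfloor t/2\rfloor$, where $d(s)\le D$ and $\alpha(s)\le3\alpha(t)$. This gives $d(t)\le e^{-t/(4\tau)}D+12\tau G\alpha(t)$, and (3) proves c).

For d), let $n=\lceil\tau\rceil\le2\tau$ and $s=t-n\ge t/2$. Put $a_i(r)=\|\zeta_i(r)-\varpi(s)\|$ and $b_i(r)=\|\Phi_i(r)\|$. Then $a(r+1)\le Wa(r)+\alpha(r)b(r)$ entrywise. By Lemma 1,
$$a_i(t)\le\Big(1+\frac{\lambda^n}{\sqrt{\sigma_{\rm m}}}\Big)d(s)+2G\alpha(s)\Big(n+\frac1{(1-\lambda)\sqrt{\sigma_{\rm m}}}\Big).$$
Here $\lambda^{2n}\le e^{-1/\sigma_{\rm m}}\le\sigma_{\rm m}$, and the last fraction is at most $2\tau$. Hence $a_i(t)\le34\tau G\alpha(s)\le68\tau G\alpha(t)$. Also $\|\varpi(t)-\varpi(s)\|\le\|\bar\zeta(t)-\varpi(s)\|\le\max_ia_i(t)$. The triangle inequality and the Lipschitz continuity of $E$ finish the proof. $\square$

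## IV. Convergence Results

The first theorem bounds how far, and how often, the cost can rise above an earlier value. It needs no growth condition.

*Theorem 1:* Let Assumptions 1–3 hold. Let $T\ge8t_0$, $S=\lceil T/4\rceil$, and $\varepsilon=13K\alpha(S)\le52K\alpha(T)$. For every $s\in[S,T]$:

a) $h(t)\le h(s)+\varepsilon\min\{78m,\ 4\log_2(T/\tau)\}$ for all $t\in[s,T]$.

b) For each integer $j\ge0$, at most $4\cdot2^{-j}T$ times $t\in[s,T]$ satisfy $h(t)>h(s)+4j\varepsilon$.

*Proof:* We normalize the estimates of Lemma 2, show that a large rise produces many nearly obtuse vectors, and count those vectors. The last step treats the frequency of large values.

*Step 1: Normalize.* Let $\rho=\varepsilon/G$, and set
$$x_t=\frac{\bar\zeta(t)}\rho,\quad p_t=\frac{\varpi(t)}\rho,\quad H_t=\frac{h(t)}\varepsilon,\quad v_t(p)=\frac{V_t(\rho p)}{\rho^2},\quad\nu_t=\frac{2G\alpha(t)}\rho.$$
On $[S,T]$ we have $\frac1{26\tau}\le\nu_t\le\frac2{13\tau}<1$. Write $\nu(J)=\sum_{t\in J}\nu_t$. By (4) and Lemma 2c), for $t\in[S,T]$,
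$$v_t(p_t)\le1,\qquad\|x_t-p\|^2\le v_t(p)\le\|x_t-p\|^2+1.\tag{9}$$
For $r\in[S,T]$ and $S\le a\le b\le T+1$, Lemma 2a) gives
$$v_b(p_r)\le v_a(p_r)-\sum_{t=a}^{b-1}\nu_t(H_t-H_r-1).\tag{10}$$
For $S\le a\le b\le T$, the nonexpansiveness of $P_\Omega$ and Lemma 2b) give
$$|H_b-H_a|\le\|x_b-p_a\|\le1+\nu([a,b)).\tag{11}$$
In particular, $H$ changes by at most $2$ in one step.

*Step 2: Construct nearly obtuse vectors.* Fix $\bar t\in[s,T]$ and let $k=\lfloor(H_{\bar t}-H_s)/26\rfloor$. We will show that $k<3m$, and may assume $k\ge1$.

For $1\le j\le k$, let $s_j$ be the last time in $[s,\bar t]$ with $H_{s_j}\le H_{\bar t}-26j$. Then $H_{s_j}>H_{\bar t}-26j-2$. Consequently, for $t\in[s_j,\bar t]$ and $i>j$,
$$H_t\ge H_{s_j},\qquad H_t-H_{s_i}\ge24.\tag{12}$$
Put
$$\xi_j=p_{s_j}-x_{\bar t},\quad\xi_j'=x_{s_j}-x_{\bar t},\quad r_j=\|\xi_j\|,\quad n_j=\nu([s_j,\bar t)).$$
By (11), $26\le r_j\le1+n_j$. By (9), $\|\xi_j-\xi_j'\|\le1$, so $\|\xi_j'\|\le2r_j$.

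Apply (10) from $s_j$ to $\bar t$, using (9) and (12). The reference point $p_{s_j}$ gives $r_j^2\le1+n_j\le2n_j$. The reference point $p_{s_i}$, $i>j$, gives
$$\|\xi_i\|^2\le\|\xi_i-\xi_j'\|^2+1-23n_j.$$
Expanding the square, we obtain
$$2\langle\xi_i,\xi_j'\rangle\le4r_j^2+1-23n_j\le-14n_j\le-7r_j^2.\tag{13}$$
This has two consequences. First, the Cauchy–Schwarz inequality gives $r_i\ge\frac74r_j$, so
$$\sum_j\frac1{r_j}\le\frac1{26}\cdot\frac73<\frac14.\tag{14}$$
Second, $\langle\xi_i,\xi_j\rangle\le\langle\xi_i,\xi_j'\rangle+r_i\le r_i$ for $i>j$.

*Step 3: Count the vectors.* Let $\Gamma$ be the Gram matrix of the unit vectors $\xi_j/r_j$. Step 2 shows that $\Gamma_{ij}\le1/r_j$ for $i>j$. The matrix $\Gamma$ is positive semidefinite, with trace $k$ and rank at most $m$. Hence $\sum_{i,j}\Gamma_{ij}^2\ge k^2/m$ and $\sum_{i,j}\Gamma_{ij}\ge0$. Since $z(1+z)\le2\max\{z,0\}$ on $[-1,1]$, (14) yields
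$$\frac{k^2}m\le\sum_{i,j}\Gamma_{ij}(1+\Gamma_{ij})\le2k+4k\sum_j\frac1{r_j}<3k.$$
Thus $k+1\le3m$, and $H_{\bar t}-H_s\le78m$.

*Step 4: Bound the time spent at high levels.* For $z\ge H_s$, let $\mathcal M(z)=\nu(\{t\in[s,T]:H_t>z\})$. Let $J=\{a+1,\dots,b\}$ be a maximal run of times in this set. Then $a\ge s$ and $H_a\le z$. Applying (10) from $a$ to $b+1$ with reference point $p_a$ gives
$$\sum_{t\in J}\nu_t(H_t-z)\le2+\nu(J).$$
If $J$ contains a time with $H_t>z+4$, then (11) forces $\nu(J)>2$. The right side is then at most $2\nu(J)$, so those times have total weight at most $\nu(J)/2$. Summing over the runs gives
$$\mathcal M(z+4)\le\tfrac12\mathcal M(z),\qquad \mathcal M(z)\le2\ \Longrightarrow\ \mathcal M(z+4)=0.$$
Hence $\mathcal M(H_s+4j)\le2^{-j}\cdot\frac{2T}{13\tau}$. Since $\nu_t\ge\frac1{26\tau}$, b) follows.

For $j=\lfloor\log_2(T/\tau)\rfloor-1$, this bound on $\mathcal M$ is below $2$. Therefore $H_t\le H_s+4(j+1)$ on $[s,T]$, which completes a). $\square$

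*Remark 2:* Comparing with an earlier iterate is the device used in [5]. The use of last visits to cost levels and of obtuse angles is due to Beretta et al. [10]. Here disagreement and infeasibility spoil exact obtuseness. The additional point is that (13) forces geometric growth of the lengths, so the angle defects are summable. Step 3 is a classical argument for spherical codes [12], and Step 4 is a one-sided form of the John–Nirenberg argument [13].

To apply Theorem 1, we need one earlier time with a small cost. Let $e(t)=\min_{x\in\Omega^*}V_t(x)$. For $\alpha(t)=Q/(\mu t)$, define
$$t_1=\max\{2t_0,\lceil Q\tau\rceil\},\qquad T_0=\frac{4t_1^3}{(Q\tau)^2}\ge4t_1.$$
By (3) and $1/\sigma_{\rm m}\le\tau$, we have $T_0\le CQ\tau\ln^3(\tau+\mu D/G)$ when $Q\ge2$.

*Lemma 3:* Let Assumptions 1–3 hold.

a) For $T\ge8t_0$ and $S=\lceil T/4\rceil$, some $s\in[S,T/2]$ satisfies $h(s)\le\frac{4e(S)}{T\alpha(T)}+8K\alpha(T)$.

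b) If Assumption 4 also holds and $\alpha(t)=Q/(\mu t)$ with $Q\ge2$, then $e(t)\le CK\alpha(t)/\mu$ for $t\ge T_0/4$.

*Proof:* For a), sum Lemma 2a) over $[S,T/2]$, with $x\in\Omega^*$ attaining $e(S)$. This gives
$$\min_{t\in[S,T/2]}h(t)\le\frac{e(S)}{2\sum_t\alpha(t)}+2K\alpha(S).$$
The sum has at least $T/8$ terms, each at least $\alpha(T)$, and $\alpha(S)\le4\alpha(T)$.

For b), let $\delta(t)=\operatorname{dist}(\varpi(t),\Omega^*)$. Then $\sqrt{e(t)}\le d(t)+\delta(t)$, so $\delta(t)^2\ge\frac34e(t)-3d(t)^2$. For $t\ge t_1$ we have $\mu\tau\alpha(t)\le1$. Lemma 2a), c) and Assumption 4 then give
$$e(t+1)\le\Big(1-\frac{3Q}{4t}\Big)e(t)+511K\alpha(t)^2.$$
Also $\frac\mu2\delta(t)^2\le h(t)\le G\delta(t)$, so $e(t_1)\le(13G/\mu+2G/\mu)^2$. Using $0\le1-\frac{3Q}{4t}\le(\frac t{t+1})^{3/2}$ and $\frac{3Q}4-1\ge\frac Q4$, induction yields
$$e(t)\le\frac{2044KQ}{\mu^2t}+\frac{225G^2}{\mu^2}\Big(\frac{t_1}t\Big)^{3/2},\qquad t\ge t_1.$$
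For $t\ge T_0/4$, the last term is at most $225KQ/(\mu^2t)$. $\square$

We can now state the main result.

*Theorem 2:* Let Assumptions 1–4 hold, and let $\alpha(t)=Q/(\mu t)$ with $Q\ge2$. Put
$$\Lambda_T=K\alpha(T)=\frac{Q\,(1+R^2/\sigma_{\rm m})\,G^2}{(1-\lambda^2)\,\mu T}.$$
There is an absolute constant $C$ such that the following hold for all $T\ge T_0$, all $i\in\mathcal V$, and every choice of subgradients.

a) The last iterate satisfies
$$E(\zeta_i(T))\le C\Lambda_T\min\{m,\ \ln(T/\tau)\}.$$

b) For each integer $j\ge1$, at most $2^{-j}T$ times $t\in[T/2,T]$ satisfy $\bar E(t)>Cj\Lambda_T$.

c) For $1\le\ell\le T/2$, the mean of the last $\ell$ iterates satisfies
$$E\Big(\frac1\ell\sum_{t=T-\ell+1}^T\zeta_i(t)\Big)\le C\Lambda_T\min\{m,\ \ln(T/\ell)\}.$$

d) The average $\hat\zeta_i(T)=\frac2{T(T+1)}\sum_{t=1}^Tt\zeta_i(t)$ satisfies $E(\hat\zeta_i(T))\le C(\Lambda_T+GDT_0^2/T^2)$.

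*Proof:* Lemma 3 gives $s\in[T/4,T/2]$ with $h(s)\le C\Lambda_T$. Lemma 2d) gives $\bar E(t)\le h(t)+816\Lambda_T$ on $[T/2,T]$. Theorem 1a) now proves the bound in a) for every iterate in $[T/2,T]$. Theorem 1b), with $j+2$ in place of $j$, proves b).

For c), the bound with $m$ follows from the convexity of $E$. For the other bound, let $X_t=\bar E(t)/(C\Lambda_T)$, with the constant from b), and let $J=\lceil\log_2(T/\ell)\rceil$. We have
$$X_t\le J+\#\{j\ge J:X_t>j\}.$$
By b), the mean of the last $\ell$ values of $X_t$ is at most $J+2^{1-J}T/\ell\le J+2$. Convexity gives c).

The same inequality with $J=1$ gives $\sum_{T/2\le t\le T}t\bar E(t)\le CQKT/\mu$. Apply this at the horizons $T,\lfloor T/2\rfloor,\dots$ that are at least $T_0$, and use $\bar E\le3GD$ at the remaining times. Summing and using convexity proves d). $\square$

*Remark 3:* Part a) gives $|\psi(\zeta_i(T))-\psi^*|=O(1/T)$ for every problem considered in [2]. Part d) and Lemma 2d) also recover the averaged conclusions of [2, Theorem 3]. That theorem takes $Q\ge16$ and above a network-dependent threshold, whereas $Q=2$ suffices here. Inequality (9) of [2] invokes strong convexity of each local cost, although only one is assumed to have it. The proof above needs it for none.

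*Remark 4:* Without Assumption 4, take $\alpha(t)=a/\sqrt t$. Since $e(S)\le D^2$, Theorem 1 and Lemmas 2d) and 3a) give, for $T\ge8t_0$,
$$\bar E(T)\le\frac{4D^2/a+CKa\min\{m,\ln(T/\tau)\}}{\sqrt T}.$$

For smooth costs, a different argument removes the dimension factor.

*Theorem 3:* Let Assumptions 1–3 hold. Suppose that each $\psi_i$ is differentiable with an $M$-Lipschitz gradient on $\mathcal X$, and that one cost $\psi_j$ is $\mu$-strongly convex. Let $\alpha(t)=Q/(\mu t)$ with $Q\ge2$. Then
$$\bar E(T)\le C\Lambda_T\qquad\text{for all }T\ge T_1,$$
where $C$ is absolute and $T_1$ depends only on $\sigma_{\rm m},\lambda,R,Q,\mu,G,D,M$.

*Proof:* Assumption 4 holds, and the minimizer is unique. All thresholds and $O$-constants in this proof depend only on the listed parameters. We first bound the increment $\Delta_t=Z(t+1)-Z(t)$ in terms of the cost, and then bound the cost in terms of the increment.

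*Step 1: Derive a recursion for the increments.* Let $F(U)=\sum_i\psi_i(u_i)$. Its gradient for $\langle\cdot,\cdot\rangle_\sigma$ is $\nabla F(U)=(\nabla\psi_i(u_i)/\sigma_i)_i$. On $\mathcal X^N$, this gradient has norm at most $G$ and is $(M/\sigma_{\rm m})$-Lipschitz. Set
$$A=W\Delta_t,\quad B=\nabla F(U(t+1))-\nabla F(U(t)),\quad\eta_t=\alpha(t)-\alpha(t+1).$$
By (5), $\Phi(t)-\nabla F(U(t))$ decays geometrically. Nonexpansiveness of the projections therefore gives
$$\|\Delta_{t+1}\|_\sigma^2\le\|A-\alpha(t+1)B+\eta_t\nabla F(U(t))\|_\sigma^2+O(t^{-5}).$$
Since $A=U(t+1)-U(t)$, convexity gives $\langle A,\nabla F(U(t))\rangle_\sigma\le F(U(t+1))-F(U(t))$. For large $t$, it follows that
$$\begin{aligned}\|\Delta_{t+1}\|_\sigma^2\le{}&\big(1+O(t^{-2})\big)\|A\|_\sigma^2-2\alpha(t+1)\langle A,B\rangle_\sigma\\&+2\eta_t\big(F(U(t+1))-F(U(t))\big)+3G^2\eta_t^2.\end{aligned}\tag{15}$$

Let $\bar\Delta$ be the $\sigma$-mean of $\Delta_t$, and let $\chi=\|\Delta_t-\mathbf 1\bar\Delta\|_\sigma$. Then $\|A\|_\sigma^2\le\|\bar\Delta\|^2+\lambda^2\chi^2$ and $\|A_j-\bar\Delta\|^2\le\chi^2/\sigma_{\rm m}$. Monotonicity of all gradients and strong convexity of $\psi_j$ give
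$$\langle A,B\rangle_\sigma\ge\mu\|A_j\|^2\ge\mu\big(\tfrac78\|\bar\Delta\|^2-7\chi^2/\sigma_{\rm m}\big).$$
The first two terms on the right of (15) thus total at most
$$\Big(1-\frac{7Q}{4(t+1)}+O(t^{-2})\Big)\|\bar\Delta\|^2+\big(\lambda^2+O(t^{-1})\big)\chi^2.$$
Let $p=10/3<7Q/4$. For large $t$, this expression is at most $(\frac t{t+1})^p\|\Delta_t\|_\sigma^2$.

Define $f_t=F(U(t))-\psi^*+13K\alpha(t)$. By (8) and Lemma 2c), $0\le f_t\le h(t)+26K\alpha(t)$ for $t\ge2t_0$. Hence there is $t_2$ such that, for $t\ge t_2$,
$$\|\Delta_{t+1}\|_\sigma^2\le\Big(\frac t{t+1}\Big)^p\|\Delta_t\|_\sigma^2+2\eta_t(f_{t+1}-f_t)+29K\eta_t^2.\tag{16}$$

*Step 2: Sum the recursion.* The weights $\omega_t=(t+1)^p\eta_t=Q(t+1)^{p-1}/(\mu t)$ increase. Since $f_t\ge0$, summation by parts gives
$$\sum_{t=t_2}^{T-1}\omega_t(f_{t+1}-f_t)\le\omega_{T-1}f_T.$$
Also $\sum_{t<T}(t+1)^p\eta_t^2\le C(Q/\mu)^2T^{p-3}$. Multiplying (16) by $(t+1)^p$ and summing, we obtain
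$$\|\Delta_T\|_\sigma^2\le(t_2/T)^pD^2+C\frac{\alpha(T)}T\big(h(T)+\Lambda_T\big).\tag{17}$$
Because $p>3$, the second term absorbs the first for large $T$.

*Step 3: Bound the cost.* Lemma 2a) at the minimizer gives
$$2\alpha(T)h(T)\le e(T)-e(T+1)+4K\alpha(T)^2\le2\sqrt{e(T)}\,\|\Delta_T\|_\sigma+4K\alpha(T)^2.$$
Lemma 3b) gives $e(T)\le CT\alpha(T)\Lambda_T$. Together with (17), this yields
$$h(T)\le C\sqrt{\Lambda_T\big(h(T)+\Lambda_T\big)}+2\Lambda_T.$$
Thus $h(T)\le C\Lambda_T$, and Lemma 2d) completes the proof. $\square$

## V. Worst-Case Examples

The first example shows that the dimension factor in Theorem 2 is necessary. It uses alternating subgradients in stages of geometrically decreasing length, as does the constant-step construction in [10, Section 5]. The version below also handles strong convexity, decreasing steps, and the errors in $y_{ii}(t)$.

*Theorem 4:* Let $W$ satisfy Assumption 1, let $\mu,G>0$, and let $\alpha(t)=Q/(\mu t)$ with $Q\ge2$. Let $k,\ell,T$ be positive integers with
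$$2k\le m,\qquad11Q\ell\,16^k\le T,\qquad\lambda^{T/2}\le\frac{\sigma_{\rm m}}{3T^2}.$$
There is a problem satisfying Assumptions 2–4 with this $G$, with $R=1$ and $D=2G/(3\mu)$, and with $\psi$ $\mu$-strongly convex, that has the following property. For a suitable time-dependent choice of subgradients in (2), every convex combination $x$ of the states $\zeta_i(t)$, $i\in\mathcal V$, $T-\ell<t\le T$, satisfies
$$\psi(x)-\psi^*\ge\frac{kQG^2}{108\,\mu T}.$$

*Proof:* It suffices to treat $\mu=1$ and $G=3$. The general case follows by scaling lengths by $G/(3\mu)$ and costs by $G^2/(9\mu)$.

*Step 1: Define the problem.* Let $n_j=4\ell\,16^{k-j}$ for $1\le j\le k$, so that $n=\sum_jn_j\le T/(40Q)$. Set $S_1=T+1-n$ and $S_{j+1}=S_j+n_j$. Stage $j$ consists of the times $S_j\le t<S_{j+1}$. Note that $S_1-Q\ge0.9T$.

Define $\beta_{S_1}=1$ and $\beta_{t+1}=\beta_t\,t/(t+1-Q)$. Each ratio $\beta_{t+1}/\beta_t$ lies in $[1,1+\frac1{36n}]$. Hence, on $[S_1,T+1]$,
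$$1\le\beta_t\le1.1,\qquad0\le\beta_{t+1}-\beta_t\le\tfrac1{10n}.\tag{18}$$
Consecutive increments have ratio $t/(t+2-Q)\ge1$, so the sequence $\beta_t$ is convex.

Let $B_j(t)=\sum_{r=S_j}^{t-1}\beta_r$, and define $s_j>0$ by
$$s_j^2=\frac{\beta_{S_{j+1}-1}}{4B_j(S_{j+1}-1)+2}\in\Big[\frac1{4n_j},\frac1{3n_j}\Big].\tag{19}$$
In particular, $\sum_js_j^2<1$. Call the first $2k$ coordinates $a_1,b_1,\dots,a_k,b_k$, and put
$$\varphi_0=0,\qquad \varphi_j=\sum_{l<j}s_lb_l+|a_j|-s_jb_j\ \ (1\le j\le k),\qquad \varphi_{k+1}=\sum_{l\le k}s_lb_l.$$
These functions are convex, positively homogeneous, and $\sqrt2$-Lipschitz. So is $\varphi=\max_j\varphi_j$.

Take $\psi_i=\sigma_i(\varphi+\frac12\|\cdot\|^2)$, and let every $\Omega_i$ be the unit ball. Then $L_i=3\sigma_i$ is admissible, $G=3$, and $\psi^*=\psi(0)=0$.

*Step 2: Define a reference trajectory.* Let $z_{S_1}=0$ and $z_{t+1}=z_t-\beta_t\gamma_t$. During stage $j$, the nonzero entries of $\gamma_t$ are:

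- $s_l$ in coordinate $b_l$, for $l<j$;
- $-s_j$ in coordinate $b_j$;
- $-\frac12$ in coordinate $a_j$ at $t=S_j$, and $\operatorname{sign}a_j(z_t)$ in that coordinate afterwards.

Fix $j$, and write $t'=S_{j+1}$, $A_t=|a_j(z_t)|$, and $q_j(t)=s_jb_j(z_t)$. We have $A_{S_j+1}=\beta_{S_j}/2$, and $A_{t+1}=|\beta_t-A_t|$ for the rest of the stage. Induction and the convexity of $\beta$ give
$$\beta_{t-1}/2\le A_t\le\beta_t/2,\qquad S_j<t\le t'.$$
On this range, $q_j(t)=s_j^2B_j(t)$. By (19),
$$2q_j(t)\le\beta_{t'-1}/2-(t'-t)s_j^2\ \ (t<t'),\qquad2q_j(t')\ge\beta_{t'-1}/2+s_j^2.$$
Since $s_j^2-\frac1{20n}\ge\frac1{5T}$, these bounds and (18) imply
$$A_t-2q_j(t)\ge\tfrac1{5T}\ \ (S_j<t<t'),\qquad2q_j(t')-A_{t'}\ge\tfrac1{5T}.\tag{20}$$
After stage $j$, the coordinate $a_j$ is constant, and $q_j$ decreases by at most $1.1s_j^2\sum_{l>j}n_l\le\frac1{40}$. Therefore
$$q_j(t)\ge\tfrac12|a_j(z_t)|-\tfrac1{40}\ge\tfrac9{40},\qquad t'\le t\le T+1.\tag{21}$$

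*Step 3: Verify the subgradients.* Let $t$ lie in stage $j$. Evaluate all functions at $z_t$, and put $c_j=\sum_{l<j}q_l(t)$. By (21), $\varphi_l\le c_{l+1}+\frac1{20}$ for $0\le l<j$.

If $t>S_j$, then (20) gives $\varphi_j\ge c_j+\frac14$. It also gives $\varphi_l=c_j+q_j(t)\le\varphi_j-\frac1{5T}$ for $l>j$. Thus $\varphi_j$ exceeds every other piece by at least $\frac1{5T}$.

If $t=S_j$ and $j\ge2$, then $\varphi_l=c_j$ for all $l\ge j$. By (20), $\varphi_{j-1}\le c_j-\frac1{5T}$. The remaining pieces are at most $c_j-\frac7{40}$. At $t=S_1$, all pieces vanish.

It follows that $\gamma_t\in\partial\varphi(z)$ whenever $\|z-z_t\|\le\frac1{15T}$, provided that at $t=S_j$ the coordinates $a_l,b_l$ of $z$ vanish for all $l\ge j$. By homogeneity, $\gamma_t$ is also a subgradient at every positive multiple of such a point.

*Step 4: Run the algorithm.* Let $\pi_t=Q/((t-Q)\beta_t)\ge Q/(2T)$ and $x_t=\pi_tz_t$. Then
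$$x_{t+1}=(1-\alpha(t))x_t-\alpha(t)\gamma_t.$$
Since $\sum_{t=S_1}^T\alpha(t)\le\frac1{36}$, we have $\|x_t\|\le\sqrt2/36$.

Start all agents at $0$, and select the subgradient $0$ before time $S_1$. We claim that, for $S_1\le t\le T$, each $\zeta_i(t)$ lies in the span of $\{\gamma_r:r<t\}$ and satisfies
$$\|\zeta_i(t)-x_t\|\le\frac{6\lambda^{T/2}}{\sigma_{\rm m}}\sum_{r=S_1}^{t-1}\alpha(r)\le\frac1{18T^2}\le\frac{\pi_t}{15T}.\tag{22}$$
The claim holds at $S_1$. If it holds at $t$, the same statements hold for $u_i(t)$. Step 3 then permits the choice $g_i(t)=\sigma_i(u_i(t)+\gamma_t)$. The point to be projected in (2) differs from $x_{t+1}$ by
$$(1-\alpha(t))(u_i(t)-x_t)-\alpha(t)(\theta_i(t)-1)(u_i(t)+\gamma_t).$$
By Lemma 1, the second term has norm at most $6\alpha(t)\lambda^{T/2}/\sigma_{\rm m}$. The point therefore lies in the unit ball, the projection has no effect, and the claim holds at $t+1$.

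For $T-\ell<t\le T$, we have $q_k(t)\ge3\ell s_k^2\ge\frac3{16}$. By (21) and (22),
$$\varphi_{k+1}(\zeta_i(t))\ge\pi_t\Big(\frac{3k}{16}-\frac1{15T}\Big)\ge\frac{kQ}{12T}.$$
The function $\varphi_{k+1}$ is linear and $\psi\ge\varphi_{k+1}$, so the bound passes to convex combinations. $\square$

*Remark 5:* Fix $W,Q,R,\mu,G$ and $D\ge2G/(3\mu)$. Let $m\ge2$, let $T$ be large, and let $\ell\le T/(176Q)$. Take the largest admissible $k$ in Theorem 4 and compare with Theorem 2c). The worst-case error of the mean of the last $\ell$ iterates is
$$\Theta\big(\min\{m,\ln(T/\ell)\}/T\big),$$
with constants independent of $m$, $\ell$, and $T$. The case $\ell=1$ is the last iterate.

The second example shows that the factor $\tau$ is necessary, even for smooth costs in the plane.

*Theorem 5:* Let $\lambda\in[0,1)$, $R\ge\sqrt2$, and $\alpha(t)=Q/t$ with $Q\ge2$. There is a two-agent problem in $\mathbb R^2$ with these values of $\lambda$ and $R$, satisfying the hypotheses of Theorem 3 with $\mu=1$, for which
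$$\lim_{T\to\infty}\frac{|\psi(\zeta_i(T))-\psi^*|}{\Lambda_T}\ge\frac1{20}.$$

*Proof:* Let $q=(1-\lambda)/2$, $w_{12}=w_{21}=q$, and $w_{11}=w_{22}=1-q$. Put $\kappa=\sqrt{1-R^{-2}}$, $v_1=(\kappa,1/R)$, and $v_2=(\kappa,-1/R)$. Take
$$\Omega_i=\{\xi v_i:|\xi|\le1\},\qquad\psi_i(a,b)=a+\tfrac12(a^2+b^2).$$
Then $\Omega=\{0\}$. Assumption 3 holds because
$$\max_i\operatorname{dist}((a,b),\Omega_i)\ge|a|/R+\kappa|b|\ge\|(a,b)\|/R.$$
With $L_i=2$, we have $G=4$ and $K\le20R^2/q$.

Start both agents at $0$. By symmetry, $\zeta_i(t)=\xi_tv_i$. With $\alpha'(t)=\alpha(t)/y_{11}(t)$, the update is
$$\xi_{t+1}=P_{[-1,1]}\big((1-\alpha'(t))(1-2q/R^2)\xi_t-\kappa\alpha'(t)\big).$$
For large $t$, $|\xi_{t+1}|\le(1-2q/R^2)|\xi_t|+\alpha'(t)$. Hence $\xi_t\to0$, and the projection is eventually inactive.

Divide the update by $\alpha(t+1)$, and use $\alpha'(t)/\alpha(t)\to2$ and $\alpha(t)/\alpha(t+1)\to1$. This gives $\xi_t/\alpha(t)\to-\kappa R^2/q$. Since $\psi(\zeta_i(t))-\psi^*=2\kappa\xi_t+\xi_t^2$, we conclude that
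$$\frac{|\psi(\zeta_i(t))-\psi^*|}{\alpha(t)}\to\frac{2\kappa^2R^2}q\ge\frac{R^2}q\ge\frac K{20}.\qquad\square$$

## VI. Conclusion

For compact, linearly regular constraints and a total cost with quadratic growth, the DPSG algorithm with exact subgradients attains $O(1/T)$ at every agent without averaging, in each fixed dimension. For $m\ge2$, its worst-case last-iterate error on any fixed network satisfying Assumption 1 is $\Theta(\min\{m,\ln T\}/T)$. The dimension factor disappears when the costs are smooth and one is strongly convex. The examples show separately that the dimension factor and the network factor $\tau$ are necessary. Whether their product is necessary for nonsmooth costs is not settled here.
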